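# SHARP ROBUST WIDTH BOUNDS FOR REGION-OF-INTEREST TOMOGRAPHY WITH A FEW COMPLETE VIEWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projections through a region of interest (ROI) do not determine the image in that region, even when every projection is sparse in a spline wavelet basis. We determine how many untruncated views must be added to obtain the accuracy of a complete scan. The object is an arbitrary function on the unit disk with a bound on its $L^1$ norm. The ROI is a concentric disk of radius $a\le1/\sqrt2$, and errors are measured in $H^{-1/2}$ on a concentric disk of radius $r<a$. With $m$ equispaced complete parallel views, we prove a robust width property whose noise constant is independent of $m$ and whose width decays exponentially in $m$. The optimal exponent is given by an explicit elliptic integral $\kappa(a,r)$. For deterministic noise of size $\delta\to0$, this yields a sharp threshold at $\log(1/\delta)/(2\kappa)$ complete views. Above the threshold, a linear algorithm has error $O(\delta)$. Below it, every choice of views and every algorithm loses a power of $\delta$. We also find the exact exponent for noiseless data, and show that the logarithmic order is necessary and sufficient for fan-beam views.

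*Key words and phrases.* Region-of-interest tomography, robust width, scout views, consistency conditions, polynomial approximation.

## 1. Introduction

In many uses of computed tomography (CT), only a small part of the object matters, and collimating the beam to this region of interest (ROI) lowers the radiation dose. The price is that the resulting *interior problem* has no unique solution [11]. The missing rays contribute an analytic function on the ROI, which appears as cupping and as a shift of the gray values. Estimates of this term are given in [11] and, recently, in [1]. For a fixed ROI, it does not tend to zero with the noise.

One remedy is prior knowledge. Uniqueness is restored if the image is known on a subregion [9], or if it is piecewise constant or polynomial in the ROI [18, 8]. These assumptions are restrictive, and the resulting stability is weaker than with complete data [2, 17]. Goossens, Labate and Bodmann [4] proposed to assume only that the image is approximately sparse in a ridgelet domain. They derived error bounds under the hypothesis that the measurements have the *robust width property* of Cahill and Mixon [3]. This raises the question of which ROI-focused scans have that property, and with which constants.

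A second remedy is to measure a little more. Olson and DeStefano [12] used wavelets to justify coarse angular sampling away from the ROI. Sen Sharma et al. [14] showed experimentally that untruncated *scout views* correct interior reconstructions. The survey [17] lists sparsely sampled global data among the ways to overcome the instability, and numerical dose design is studied in [7]. We are not aware of an earlier result that determines how many complete views are required.

The aim of this paper is to answer both questions. We first observe that ridgelet sparsity does not remove the ambiguity of truncated data. We then show that a few complete views give a robust width property for *all* images. Let the object lie in the unit disk, let the ROI be the concentric disk of radius $a\le1/\sqrt2$, and measure the error in $H^{-1/2}$ on the concentric disk of radius $r<a$. Put

$$
\kappa(a,r)=\int_r^a\sqrt{\frac{y^2-r^2}{(a^2-y^2)(1-y^2)}}\,dy,\qquad \omega(a,r)=\operatorname{artanh}\sqrt{a^2-r^2}. \tag{1}
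$$

With $m$ complete parallel views, the best width compatible with bounded noise amplification is $e^{-2m\kappa}$, up to an arbitrarily small loss in the exponent. Without noise, the smallest achievable ambiguity is $e^{-2m\omega+o(m)}$. Equispaced views attain both exponents, and no other placement improves either one. Consequently, at noise level $\delta$, the threshold for matching a complete scan up to a constant factor is $\log(1/\delta)/(2\kappa)$ complete views.

Several ingredients are classical. An object invisible in $m$ complete views has vanishing low-order moments and little low-frequency content [10], and such objects are built from a polynomial vanishing on the measured directions [16]. Our potentials are of the kind used for weighted and fast decreasing polynomials [13, 6]. We approximate in two variables in the spirit of Siciak [15], using Hörmander's $\bar\partial$ estimate [5]. The new steps are a *bounded* polynomial substitute for the tail of the ramp filter that converges at the optimal rate, and matching examples for every set of views.

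In Sec. 2, we set up the problem and show that sparse projections do not suffice. Sec. 3 contains the robust width theorems. In Sec. 4, we give a reconstruction algorithm, prove the threshold, and return to the convex program of [4]. The longer proofs are in the Appendix.

## 2. The ROI reconstruction problem with complete views

Let $B_r$ be the open disk of radius $r$ about the origin, and let $e_\theta=(\cos\theta,\sin\theta)$. For $f\in L^2(B_1)$, extended by zero, the Radon transform is

$$
Wf(\theta,\tau)=\int_{x\cdot e_\theta=\tau}f .
$$

It satisfies $Wf(\theta+\pi,-\tau)=Wf(\theta,\tau)$. Throughout, $d\theta$ is the arc measure on $[0,2\pi)$ normalized to mass one. Thus $\|Wf\|_1\le\|f\|_1$.

The ROI is $B_a$. We measure $g=Wf$ for $|\tau|<a$ and all $\theta$. We also measure it for all $\tau$ when $\theta$ lies in a set $\Theta=\{\theta_1,\dots,\theta_m\}\subset[0,\pi)$ of *complete views*. The data norm is

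$$
\|g\|_\Theta^2=\iint_{|\tau|<a}|g|^2\,d\tau\,d\theta+\frac1m\sum_{j=1}^m\int_{-1}^1|g(\theta_j,\tau)|^2\,d\tau , \tag{2}
$$

with the second term omitted if $m=0$. A noise bound in this norm allows the same mean square error per view in the truncated and in the complete projections. The equispaced set is $\Theta_m=\{\pi j/m:0\le j<m\}$.

The image error is measured by the $H^{-1/2}(B_r)$ seminorm

$$
|f|_r=\sup\Big\{\Big|\int f\varphi\Big|:\ \varphi\in C_c^\infty(B_r),\ \|\varphi\|_{H^{1/2}}\le1\Big\}.
$$

The order $-1/2$ is the one that complete $L^2$ data control [11].

We use two standard facts [11, Ch. II]. Let $\Lambda$ be the ramp filter, that is, the Fourier multiplier $|\xi|$ in the variable $\tau$. Off the support of $u$, we have $\Lambda u(t)=-\frac1\pi\int u(\tau)(\tau-t)^{-2}d\tau$.

**Inversion.** For $\varphi\in C_c^\infty(\mathbb R^2)$,

$$
\varphi(x)=\tfrac12\int\Lambda W\varphi(\theta,x\cdot e_\theta)\,d\theta,\qquad \|\Lambda W\varphi\|_2\le C\|\varphi\|_{H^{1/2}}. \tag{3}
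$$

**Range (Helgason–Ludwig).** Let $g$ be smooth, supported in $|\tau|\le R$, and invariant under $(\theta,\tau)\mapsto(\theta+\pi,-\tau)$. Suppose that $\int\tau^jg\,d\tau$ is a homogeneous polynomial of degree $j$ in $e_\theta$ for every $j\geq 0$. Then $g=Wf$ for a smooth $f$ supported in $\overline{B_R}$.

Write $I=\{a\le|\tau|\le1\}$ and $k(t,\tau)=(\tau-t)^{-2}$. Multiplying (3) by $f$ and integrating gives, for $g=Wf$ and $\varphi\in C_c^\infty(B_a)$,

$$
\int f\varphi=\frac12\iint_{|\tau|<a}g\,\Lambda W\varphi\,d\tau\,d\theta-\frac1{2\pi}\int\varphi\,Eg,\qquad Eg(x)=\iint_{\tau\in I}k(x\cdot e_\theta,\tau)\,g\,d\tau\,d\theta. \tag{4}
$$

The first term is the filtered back-projection of the truncated data. The second is the truncation artifact, which has to be estimated. In particular,

$$
|f|_r\le C\|g\|_\Theta+C\sup_{B_r}|Eg|. \tag{5}
$$

Ridgelet sparsity in [4] means that each projection has few nonzero wavelet coefficients. In the continuous model considered here, this does not control $Eg$.

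**Proposition 1.** *Consider a basis of compactly supported $C^1$ wavelets that is invariant, up to signs, under $\tau\mapsto-\tau$, such as a biorthogonal spline basis. Let $0<r<a<1$, and let $\Theta$ have $m\ge0$ elements. There is $f\in L^2(B_1)$ with $\|Wf\|_\Theta=0$ and $|f|_r>0$, each of whose projections is a combination of at most $2m+2$ wavelets.*

*Proof.* See Appendix A.1. □

Taking $m=0$, we see that truncated data alone admit no error bound that vanishes for noiseless, exactly sparse projections.

## 3. Robust width for ROI CT with complete views

We use the following form of the robust width property. As in [4, Theorem 3.5], only the interior error is controlled.

**Definition 3.1.** The set $\Theta$ has the $(\rho,\eta)$ *robust width property* (RWP) on $B_r$ if $|f|_r\le\rho\|Wf\|_1$ for every $f\in L^2(B_1)$ with $\|Wf\|_\Theta\le\eta|f|_r$.

This implies the same property for every sparsity norm that dominates $\|Wf\|_1$.

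**Theorem 3.2. Sharp robust width.** *Let $0<r<a\le1/\sqrt2$ and $\kappa=\kappa(a,r)$.*

*(i) For every $\kappa'<\kappa$ there is $C=C(a,r,\kappa')$ such that, for all $m\ge1$ and $f\in L^2(B_1)$,*

$$
|f|_r\le C\|Wf\|_{\Theta_m}+Ce^{-2m\kappa'}\|Wf\|_1. \tag{6}
$$

*(ii) For every $\kappa''>\kappa$ there is $\varepsilon>0$ with the following property. Let $s\in\mathbb N$ and let $\delta>0$ be sufficiently small. For every $\Theta$ with at most $\log(1/\delta)/(2\kappa'')$ elements, there is a smooth $f$ supported in $\overline{B_1}$ such that*

$$
\|f\|_{C^s}\le1,\qquad\|Wf\|_\Theta\le\delta,\qquad|f|_r\ge\delta^{1-\varepsilon}.
$$

*Proof.* Part (i) is proved after Proposition 2 below. For part (ii), see Appendix A.5. □

**Remark 1.** By (i), $\Theta_m$ has the RWP with $\eta=1/(2C)$ and $\rho=2Ce^{-2m\kappa'}$. Conversely, fix $\eta>0$ and $\kappa''>\kappa$, and apply (ii) with $\delta=e^{-2m\kappa''}$. For large $m$, no set of $m$ views has the $(\rho,\eta)$-RWP with $\rho\le e^{-2m\kappa''}$.

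We now reduce (i) to a problem in approximation theory. Put

$$
K_0=[-r,r]\times[-1,1],\qquad K_1=[-r,r]\times I,
$$

and let $\|\cdot\|_{K_i}$ be the supremum norm on $K_i$. Let $p(t,\tau)$ be a polynomial of total degree less than $2m$. For $g=Wf$, the function

$$
\theta\mapsto\int p(x\cdot e_\theta,\tau)g(\theta,\tau)\,d\tau=\int p(x\cdot e_\theta,x'\cdot e_\theta)f(x')\,dx'
$$

is a trigonometric polynomial of degree less than $2m$. Its mean therefore equals its average over the $2m$ angles $\pi j/m$. Define

$$
E_pg(x)=\frac1{2m}\sum_{j=0}^{2m-1}\int_{-1}^1p(x\cdot e_{\pi j/m},\tau)\,g(\pi j/m,\tau)\,d\tau-\iint_{|\tau|<a}p(x\cdot e_\theta,\tau)\,g\,d\tau\,d\theta .
$$

By the symmetry of $g$, this uses only measured data. For $g=Wf$, it equals $\iint_{\tau\in I}p(x\cdot e_\theta,\tau)g\,d\tau\,d\theta$. Hence, on $B_r$,

$$
|E_pg|\le C\|p\|_{K_0}\|g\|_{\Theta_m}\ \text{ for any data } g,\qquad |EWf-E_pWf|\le\|k-p\|_{K_1}\|Wf\|_1. \tag{7}
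$$

Thus $\|p\|_{K_0}$ governs the noise amplification, and $\|k-p\|_{K_1}$ governs the width.

**Proposition 2.** *Let $0<r<a\le1/\sqrt2$ and $\kappa'<\kappa(a,r)$. There is $C$ such that, for every $n\ge1$, some real polynomial $p$ of total degree less than $n$ satisfies*

$$
\|p\|_{K_0}\le C,\qquad\|k-p\|_{K_1}\le Ce^{-n\kappa'}.
$$

*Proof.* See Appendices A.2 and A.3. □

Theorem 3.2(i) follows from (5), (7) and Proposition 2 with $n=2m$.

Without noise, $p$ need not be bounded on $K_0$, and the exponent changes.

**Theorem 3.3. Sharp ambiguity for noiseless data.** *Let $0<r<a$ with $a^2+r^2<1$, and let $\omega=\omega(a,r)$.*

*(i) If $m\ge 1$, $f\in L^2(B_1)$ and $\|Wf\|_{\Theta_m}=0$, then*

$$
\|f\|_{L^\infty(B_r)}\le C(a,r)\,m\,e^{-2m\omega}\|Wf\|_1 .
$$

*(ii) Let $\omega''>\omega$ and $s\in\mathbb N$, and let $m$ be sufficiently large. For every $\Theta$ with $m$ elements, there is a smooth $f$ supported in $\overline{B_1}$ with $\|f\|_{C^s}\le1$, $\|Wf\|_\Theta=0$ and $|f|_r\ge e^{-2m\omega''}$.*

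*Proof.* See Appendix A.6. □

**Remark 2.** For $0<r<a\le1/\sqrt2$ we have $\kappa<\omega$, by (12) below. Stable reconstruction therefore takes strictly more views than making the null space small. Both exponents tend to $\operatorname{artanh}a$ as $r\to0$.

A complete *fan-beam* view with source $v$ consists of the lines $\tau=v\cdot e_\theta$. For $m$ equispaced sources on the circle of radius $D>1$, define $\|g\|_{\rm fan}$ by (2), with $\theta_j$ replaced by $2\pi j/m+\arccos(\tau/D)$.

**Theorem 3.4. Fan-beam views.** *Let $0<r<a\le1/\sqrt2$.*

*(i) For each $D>1$ there are $c,C>0$ such that, for all $m\ge1$ and $f\in L^2(B_1)$,*

$$
|f|_r\le C\|Wf\|_{\rm fan}+Ce^{-cm}\|Wf\|_1 .
$$

*(ii) For each $s\in\mathbb N$ there is $C$ with the following property. For any $m\ge1$ sources outside $B_1$, there is a smooth $f$ supported in $\overline{B_1}$, with $\|f\|_{C^s}\le1$ and $|f|_r\ge e^{-Cm}$, whose truncated data and $m$ complete views all vanish.*

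*Proof.* See Appendix A.7. □

## 4. ROI reconstruction from the minimal number of complete views

Formulas (4) and (7) give a linear reconstruction method.

**Algorithm 1.** Let $y_0$ be data with $\|y_0-Wf\|_{\Theta_m}\le\delta$.

1. Among polynomials of total degree less than $2m$, choose $p$ minimizing $\delta\|p\|_{K_0}+\|k-p\|_{K_1}$. This convex problem does not involve the data.
2. Define the distribution $\hat f$ on $B_r$ by
$$
\langle\hat f,\varphi\rangle=\frac12\iint_{|\tau|<a}y_0\,\Lambda W\varphi\,d\tau\,d\theta-\frac1{2\pi}\int\varphi\,E_py_0 .
$$

The output is the truncated filtered back-projection plus a polynomial correction. Only the first $2m$ moments of each complete view are used.

Let $\mathcal F\subset L^2(B_1)$ be a class of images that is bounded in $L^1$. Assume that, for some $s$, it contains all smooth functions supported in $\overline{B_1}$ with sufficiently small $C^s$ norm. The unit balls of $L^2$ and $BV$ are examples. Let $\mathcal E(\Theta,\delta)$ be the infimum, over all reconstruction maps $y_0\mapsto\hat f$, of

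$$
\sup\big\{|\hat f-f|_r:\ f\in\mathcal F,\ \|y_0-Wf\|_\Theta\le\delta\big\}.
$$

Small multiples of a fixed bump show that this error is at least $c\delta$, even with complete data.

**Theorem 4.1. Threshold for the number of complete views.** *Let $0<r<a\le1/\sqrt2$ and $0<\varepsilon<1$, and put*

$$
m_*(\delta)=\frac{\log(1/\delta)}{2\kappa(a,r)}.
$$

*There are $C,\varepsilon'>0$ such that the following hold for all sufficiently small $\delta$.*

*(i) If $m\ge(1+\varepsilon)m_*(\delta)$, then $\mathcal E(\Theta_m,\delta)\le C\delta$, and Algorithm 1 attains this bound.*

*(ii) If $\Theta$ has at most $(1-\varepsilon)m_*(\delta)$ elements, then $\mathcal E(\Theta,\delta)\ge\delta^{1-\varepsilon'}$.*

*Proof.* By (3), (4) and (7), the error of Algorithm 1 is at most $C(\delta+\delta\|p\|_{K_0}+\|k-p\|_{K_1})$. By the choice of $p$ and Proposition 2, this is at most $C(\delta+e^{-2m\kappa'})$. Taking $\kappa'=\kappa/(1+\varepsilon)$ proves (i).

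For (ii), take $f$ from Theorem 3.2(ii) with $\kappa''=\kappa/(1-\varepsilon)$. For a fixed small $c>0$, both $cf$ and $-cf$ lie in $\mathcal F$ and are compatible with $y_0=0$. Every reconstruction is at distance at least $c|f|_r$ from one of them. □

The same estimate applies to the joint recovery of image and projections with relaxed fidelity and consistency, as proposed in [4]. Let $f^\natural$ be the true image, and assume $\|Wf^\natural-y_0\|_{\Theta_m}\le\alpha$. Call a pair $(y,f)$ with $f\in L^2(B_1)$ *feasible* if

$$
\|y-y_0\|_{\Theta_m}\le\alpha,\qquad\|y-Wf\|_{\Theta_m}\le\beta .
$$

**Proposition 3.** *Let $0<r<a\le1/\sqrt2$ and $0<\kappa'<\kappa(a,r)$, and let $(y^*,f^*)$ be feasible.*

*(i) Let $\|\cdot\|_\#$ satisfy $\|(y,f)\|_\#\ge\|Wf\|_1$, and put $N=\|(Wf^\natural,f^\natural)\|_\#$. If $(y^*,f^*)$ minimizes $\|\cdot\|_\#$ over feasible pairs to within $\zeta$, then*

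$$
|f^*-f^\natural|_r\le C(\alpha+\beta)+Ce^{-2m\kappa'}(N+\zeta).
$$

*(ii) If $f^*\ge0$ and $f^\natural\ge0$, then no minimization is needed, and*

$$
|f^*-f^\natural|_r\le C(\alpha+\beta)+Ce^{-2m\kappa'}\|y_0\|_{\Theta_m}.
$$

*Proof.* Apply (6) to $f^*-f^\natural$, whose data norm is at most $2\alpha+\beta$. In (i), the true pair is feasible, so $\|W(f^*-f^\natural)\|_1\le2N+\zeta$. In (ii), use that $f\ge0$ implies $\|Wf\|_1=\int Wf(\theta_j,\tau)\,d\tau$ for every $j$, and hence $\|Wf\|_1\le\sqrt2\,\|Wf\|_{\Theta_m}$. □

**Remark 3.** The mixed $\ell^{1,2}$ ridgelet norm of [4] dominates a multiple of $\|Wf\|_2$ whenever the wavelets form a frame. So (i) applies to it, with no robust width hypothesis and no sparsity assumption. In (ii), the bound involves only the tolerances and the measured data.

## 5. Conclusion

For a centered ROI of relative radius $a\le1/\sqrt2$, logarithmically many complete views give the stability of a complete scan on any smaller concentric disk. For parallel views, the constant in the threshold is exact. For example, $a=1/4$ and $r=1/8$ give $\kappa\approx0.17$, so each further decimal digit of accuracy asymptotically costs about seven complete views.

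The upper bounds also cover an off-center ROI, after enclosing the object in a disk concentric with it, but we do not claim sharpness there. We have not determined the stable exponent for $a>1/\sqrt2$, the exact fan-beam exponent, or the size of the constant $C$ in (6).

## Appendix

Given $\Theta$, let $q(\theta)$ be $\prod_{j=1}^m\sin(\theta-\theta_j)$ divided by its supremum norm. Its Fourier coefficients $\hat q(j)$ vanish unless $|j|\le m$ and $j\equiv m \pmod 2$. Hence

$$
\max_j|\hat q(j)|\ge\frac1{m+1},\qquad\int q^2\,d\theta\ge\frac1{m+1}. \tag{8}
$$

### A.1. Proof of Proposition 1

Choose $m+1$ wavelets supported in $(a,1)$. Some nonzero combination $\psi$ of them is orthogonal to all polynomials of degree less than $m$. Put

$$
\Gamma(\tau)=\psi(\tau)+(-1)^m\psi(-\tau),\qquad g(\theta,\tau)=q(\theta)\Gamma(\tau).
$$

The $j$th moment of $\Gamma$ vanishes unless $j\ge m$ and $j\equiv m\pmod 2$, so $g$ satisfies the range conditions. Mollify in $\tau$ and use $\|f\|_2\le C\|\Lambda^{1/2}Wf\|_2$ to pass to the limit. This gives $g=Wf$ with $f\in L^2(B_1)$, and clearly $\|g\|_\Theta=0$.

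By (4), on $B_a$,

$$
-2\pi f(x)=\sum_{j\ge0}(j+1)\int\Gamma(\tau)\tau^{-j-2}d\tau\int q(\theta)(x\cdot e_\theta)^j\,d\theta .
$$

Since $\hat q(m)\ne0$, the last integral is a nonzero homogeneous polynomial for $j=m,m+2,\dots$. If $f$ vanished on $B_r$, then $\int\psi\,\tau^{-j-2}d\tau=0$ for all these $j$. The Weierstrass theorem in the variable $\tau^{-2}$ would then give $\psi=0$. □

### A.2. A plurisubharmonic weight

For $b>0$, let $L_b$ be the Green function of $\mathbb C\setminus[-b,b]$ with pole at infinity, so that $L_b(b\cosh w)=|\operatorname{Re}w|$. For $0\le b<a<1$, let

$$
F_b(z)=\sqrt{\frac{z^2-b^2}{(z^2-a^2)(z^2-1)}}
$$

be the branch that is holomorphic off $[-b,b]\cup I$ and behaves like $1/z$ at infinity. Its boundary value from above is $-i|F_b|$ on $[-b,b]\cup I$, and $F_b=-|F_b|$ on $(b,a)$. By Cauchy's formula, $F_b(z)=\int(z-y)^{-1}d\mu_b(y)$, where $d\mu_b=\pi^{-1}|F_b|\,dy$ is an even probability measure on $[-b,b]\cup I$. Set

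$$
U_b(z)=\int\log|z-y|\,d\mu_b(y),\qquad G_b=U_b-U_b(a).
$$

Along the real axis, $G_b'=\operatorname{Re}F_b$. Therefore

$$
G_b=0\ \text{on }I,\qquad G_b(y)=\int_{|y|}^a|F_b|\ \text{ for }b\le|y|\le a,\qquad G_b=\kappa(a,b)\ \text{on }[-b,b]. \tag{9}
$$

For $b=0$, direct integration gives

$$
(1-a^2)\cosh^2G_0(y)=1-y^2\quad(|y|\le a),\qquad \kappa(a,0)=\operatorname{artanh}a. \tag{10}
$$

Up to constants, $G_b$ and $L_b$ are logarithmic potentials of even probability measures on the line. They are thus even, subharmonic, nondecreasing in $|\operatorname{Im}z|$, and at most $\log^+|z|+C$. They are also Hölder continuous of order $1/2$ on $\mathbb C$. For $G_b$, these bounds are uniform in $b$, because $|F_b(z)|\le C\operatorname{dist}(z,\{\pm a,\pm1\})^{-1/2}$.

Finally, if $0<b'<b$, then

$$
G_b(x+iy)-\kappa(a,b)=\frac12\int\log\Big(1+\frac{y^2}{(x-u)^2}\Big)d\mu_b(u)\ge c\log(1+|y|)\qquad(|x|\le b'). \tag{11}
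$$

For small $y$, restrict the integral to $|u-x|\le|y|$, where the density is bounded below. For the other $y$, use $|x-u|\le2$.

**Lemma A.1.** *Let $0<b<a\le1/\sqrt2$ and $\kappa=\kappa(a,b)$. There is a plurisubharmonic function $V$ on $\mathbb C^2$, Hölder continuous of order $1/2$ and at most $\log^+|(t,\tau)|+C$, such that:*

1. *$V(t,\tau)\ge G_b(\tau)-\kappa$ everywhere;*
2. *$V\le0$ on $[-b,b]\times[-1,1]$, and $V\le-\kappa$ on $[-b,b]\times I$;*
3. *$V(z,z)\ge0$ for all $z\in\mathbb C$.*

*Proof.* For $0\le c\le b$, put $\lambda_c=1-\kappa/\kappa(a,c)\in[0,1)$. Define

$$
V(t,\tau)=\max\Big\{L_b(t),\ \sup_{0\le c\le b}\big[\lambda_cL_b(t)+(1-\lambda_c)G_c(\tau)\big]\Big\}-\kappa .
$$

This is a supremum of plurisubharmonic functions with uniform Hölder and growth bounds, so it has the stated regularity. Property 1 follows by taking $c=b$, and property 2 follows from (9).

By evenness and monotonicity in $|\operatorname{Im}z|$, it suffices to prove property 3 for real $z\ge0$. It is clear if $z\le b$ or if $L_b(z)\ge\kappa$. Assume therefore that $z>b$ and $L_b(z)<\kappa$, and write

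$$
A=a^2,\quad R=b^2,\quad Z=z^2,\quad S=A-R,\quad d=Z-R .
$$

Let $w(Y)=1/(2\sqrt{Y(1-Y)})$, which decreases on $(0,1/2]$. A change of variable in (1) gives

$$
\kappa(a,c)=(A-c^2)\int_0^1\sqrt{\frac u{1-u}}\;w\big(c^2+u(A-c^2)\big)\,du .
$$

The argument of $w$ increases with $c$, and $w(R+uS)<w(uS)$. Hence

$$
\frac{\kappa(a,c)}{\kappa}\ge\frac{A-c^2}{S}\quad(c\le b),\qquad\kappa<\kappa(\sqrt S,0)=\operatorname{artanh}\sqrt S. \tag{12}
$$

Since $\tanh L_b(z)=\sqrt{d/Z}$, the second inequality yields $d<SZ$. It follows that

$$
\frac RZ>1-S,\qquad1-Z>\frac{1-A}{1-S},\qquad A-Z=S-d>S(1-Z). \tag{13}
$$

In particular, $z<a$. Also $d<Z/2$, so $d<R$, and we may choose $c=\sqrt{R-d}$.

By (9), $G_c(z)=\kappa(a,c)-J$, where $J=\int_c^z|F_c|$. Since $(1-\lambda_c)\kappa(a,c)=\kappa$, it remains to prove

$$
\frac{\lambda_c}{1-\lambda_c}\,L_b(z)\ge J. \tag{14}
$$

By (12), $\lambda_c/(1-\lambda_c)\ge d/S$. Thus the left side of (14) is at least $d^{3/2}/(S\sqrt Z)$. The function $\sqrt{1-c^2/Y}$ is concave, so

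$$
J=\int_{R-d}^{R+d}\frac{\sqrt{1-c^2/Y}}{2\sqrt{(A-Y)(1-Y)}}\,dY\le\frac{d^{3/2}}{\sqrt{R(A-Z)(1-Z)}} .
$$

Finally, (13) and $(1-A)^2\ge1/4\ge S(1-S)$ give

$$
\frac{R(A-Z)(1-Z)}{Z}>\frac{S(1-A)^2}{1-S}\ge S^2 .
$$

This proves (14). □

### A.3. Proof of Proposition 2

We use the following result [5, Theorem 4.4.2]. If $\Phi$ is plurisubharmonic on $\mathbb C^2$ and $H$ is a $\bar\partial$-closed $(0,1)$-form with $\int|H|^2e^{-\Phi}<\infty$, then $\bar\partial u=H$ has a solution with

$$
\int|u|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|H|^2e^{-\Phi}.
$$

Choose $b\in(r,a)$ and $\varepsilon>0$ with $\kappa(a,b)/(1+\varepsilon)>\kappa'$. Take $V$ from Lemma A.1, and put $\widetilde V=V+\varepsilon L_r(t)$. Then $\widetilde V\le0$ on $K_0$ and $\widetilde V\le-\kappa(a,b)$ on $K_1$.

*Step 1: a smooth extension of $k$.* Fix $r<r_1<r_2<b$. Let $\chi_0$ be smooth on $\mathbb R$, equal to $0$ on $[-r_1,r_1]$ and to $1$ outside $(-r_2,r_2)$. Put

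$$
\chi(x+iy)=\sum_{j=0}^4\chi_0^{(j)}(x)\frac{(iy)^j}{j!},\qquad\text{so that}\qquad\frac{\partial\chi}{\partial\bar\tau}=\frac{\chi_0^{(5)}(x)\,y^4}{48}.
$$

Let $\xi$ be smooth on $\mathbb C$, vanishing near $0$ and equal to $1$ outside the disk of radius $\eta$. Here $\eta<(r_1-r)/2$ is fixed below. The function

$$
X(t,\tau)=\chi(\tau)\,\xi(\tau-t)\,k(t,\tau)
$$

is smooth on $\mathbb C^2$, has polynomial growth, and equals $k$ near $K_1$.

*Step 2: the size of $\bar\partial X$.* There are two terms. The first, $\xi k\,\bar\partial\chi$, is $O(|\operatorname{Im}\tau|^4)$ and is supported where $r_1\le|\operatorname{Re}\tau|\le r_2$. On that set, property 1 and (11) give

$$
\widetilde V\ge c\log(1+|\operatorname{Im}\tau|)+\varepsilon L_r(t).
$$

The second, $\chi k\,\bar\partial\xi$, is $O((1+|t|)^4)$ and is supported where $|\tau-t|\le\eta$ and $|\operatorname{Re}t|\ge(r+r_1)/2$. On that set, property 3 and Hölder continuity give $V\ge-C\sqrt\eta$. Moreover, $L_r(t)\ge c\log(2+|t|)$ there, with $c$ independent of $\eta$. Fix $\eta$ so small that $\widetilde V\ge c'\log(2+|t|)$ on this set.

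For large $N$, the integral $\int_{\mathbb C}e^{-2N\varepsilon L_r}$ is bounded. Hence

$$
\int_{\mathbb C^2}|\bar\partial X|^2e^{-2N\widetilde V}\le C\int_0^\infty\frac{y^8\,dy}{(1+y)^{2cN}}+C\int_{\mathbb C}(2+|t|)^{8-2c'N}\le CN^{-9}.
$$

*Step 3: correction to a polynomial.* Solve $\bar\partial u=\bar\partial X$ with $\Phi=2N\widetilde V$, and put $p=X-u$. Then $p$ is entire. By the growth bound on $\widetilde V$, for large $N$,

$$
\int_{\mathbb C^2}|p|^2(1+|z|^2)^{-(1+\varepsilon)N-2}<\infty .
$$

Monomials are orthogonal for this weight, so $p$ is a polynomial of degree less than $(1+\varepsilon)N$.

Apply the Cauchy–Pompeiu formula on complex lines through $z$ and average. This gives

$$
|u(z)|\le C\varrho^{-2}\|u\|_{L^2(B(z,\varrho))}+C\varrho\sup_{B(z,\varrho)}|\bar\partial u| .
$$

Take $z\in K_0$ and $\varrho=N^{-2}$. On this ball, $N\widetilde V$ varies by $O(1)$. Therefore

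$$
|u(z)|\le CN^{-1/2}e^{N\widetilde V(z)}+CN^{-2}\sup_{B(z,\varrho)}|\bar\partial X| .
$$

On $K_0$, the right side is bounded, and so is $X$. Hence $\|p\|_{K_0}\le C$. On $K_1$, the last term vanishes for large $N$, so $\|k-p\|_{K_1}\le Ce^{-N\kappa(a,b)}$.

Take $N=\lfloor n/(1+\varepsilon)\rfloor$, and replace the coefficients of $p$ by their real parts. For the finitely many remaining small $n$, take $p=0$. □

### A.4. Objects with small data

**Lemma A.2.** *Let $0\le b<a<1$. For each even $n\ge2$, there is a real even measure $\nu_n$, carried by $n+2$ nonzero points $x_i\in\operatorname{supp}\mu_b$, such that:*

1. *$\int\tau^jd\nu_n=0$ for $0\le j<n$, and $|\nu_n(\{x_i\})|\le e^{-nG_b(x_i)}$;*
2. *its Cauchy transform is*
$$
C_n(t):=\int\frac{d\nu_n(\tau)}{\tau-t}=\gamma_n\,t\prod_{x_i>0}\Big(1-\frac{t^2}{x_i^2}\Big)^{-1},\qquad\gamma_n\ge e^{-Cn};
$$
3. *$n^{-1}\log|C_n'|\to-G_b$ locally uniformly on $(b,a)$.*

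*Proof.* Let $M=n+1$. Choose symmetric points $-1=x_0<\dots<x_M=1$ in $\operatorname{supp}\mu_b$ with $\mu_b([x_{i-1},x_i])=1/M$. Put $T(t)=\prod_i(t-x_i)$ and

$$
\nu_n=\pm e^{MU_b(a)}\sum_i\frac{x_i}{T'(x_i)}\,\delta_{x_i}.
$$

By partial fractions, $C_n(t)=\mp e^{MU_b(a)}\,t/T(t)$. With the right sign, this is property 2, where $\gamma_n=e^{MU_b(a)}/|T(0)|\ge e^{MU_b(a)}$. Since $C_n(t)=O(t^{-n-1})$ at infinity, the first $n$ moments vanish.

For $l>i$,

$$
\log|x_l-x_i|\ge M\int_{x_{l-1}}^{x_l}\log|y-x_i|\,d\mu_b(y),
$$

and the same holds for $l<i$ with the interval $[x_l,x_{l+1}]$. Summing gives $|T'(x_i)|\ge e^{MU_b(x_i)}$. As $G_b(x_i)\ge0$, property 1 follows.

The normalized counting measures of the $x_i$ converge weakly to $\mu_b$. Thus, locally uniformly on $(b,a)$, we have $n^{-1}\log|C_n|\to-G_b$ and $C_n'/(nC_n)\to|F_b|>0$. This gives property 3. □

We now turn these measures into smooth objects. Fix $a_1\in(a,1)$ and $h>0$ with $(1+h)a\le a_1-h$. **In the rest of the Appendix, $G_b$, $\nu_n$ and $C_n$ are formed with $a_1$ in place of $a$.** Let $\phi\ge0$ be smooth, even, of integral one and supported in $(-h,h)$. Put $\Gamma_n=\nu_n*\phi$.

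Let $Q$ be a $\pi$-periodic trigonometric polynomial of degree at most $n$, with $\|Q\|_\infty\le1$, that vanishes on $\Theta$. The $j$th moment of $\Gamma_n$ vanishes unless $j$ is even and $j\ge n$. By the range theorem,

$$
Q(\theta)\Gamma_n(\tau)=Wf_0(\theta,\tau)
$$

for a smooth $f_0$ supported in $\overline{B_{1+h}}$.

Let $f_1(x)=f_0((1+h)x)$, which is supported in $\overline{B_1}$. Its complete views vanish, and only the atoms of $\nu_n$ in $[-b,b]$ contribute to its truncated data. By (3), (9) and Lemma A.2,

$$
\|f_1\|_{C^s}\le Cn,\qquad|f_1|_r\ge c|f_0|_r,\qquad
\|Wf_1\|_\Theta\le\begin{cases}Cn\,e^{-n\kappa(a_1,b)},&b>0,\\0,&b=0.\end{cases} \tag{15}
$$

The constants are independent of $n$, $Q$ and $\Theta$. We also have

$$
\Lambda\Gamma_n(t)=-\tfrac1\pi(C_n'*\phi)(t)\qquad\text{if }\operatorname{dist}(t,\operatorname{supp}\nu_n)>h. \tag{16}
$$

### A.5. Proof of Theorem 3.2(ii)

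By continuity, choose $0<b<r$ and $a_1>a$ with $\kappa_1:=\kappa(a_1,b)<\kappa''$. Choose $b<t_1<t_2<r$, and take $h$ so small that also $[t_1-h,t_2+h]\subset(b,a)$. By (9),

$$
\gamma:=\kappa_1-G_b(t_1-h)>0 .
$$

Let $n$ be the least even integer with $e^{-n\kappa_1}\le\delta$. If $\Theta$ has $m\le\log(1/\delta)/(2\kappa'')$ elements, then $2m\le n$. We may therefore take $Q=q^2$ in Appendix A.4.

Fix a nonzero, even, smooth $\phi_1\ge0$ supported in $t_1\le|\tau|\le t_2$. By the range theorem, $\phi_1=W\varphi$ for some $\varphi\in C_c^\infty(B_r)$. By (3) and (16),

$$
\int f_0\varphi=-\frac1{2\pi}\int q^2\,d\theta\int(C_n'*\phi)\,\phi_1\,d\tau .
$$

The function $C_n'$ is even. By Lemma A.2, for large $n$ it has constant sign on $[t_1-h,t_2+h]$, with modulus at least $e^{-n(\kappa_1-\gamma+o(1))}$. Together with (8), this gives

$$
|f_0|_r\ge e^{-n(\kappa_1-\gamma+o(1))},
$$

uniformly in $\Theta$. Take $f=f_1/(Cn)$, with $C$ as in (15). For small $\delta$, it has the required properties with $\varepsilon=\gamma/(2\kappa_1)$. □

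### A.6. Proof of Theorem 3.3

*(i)* Put $\sigma=\sqrt{a^2-r^2}$ and $u=\tau^2-t^2$. On $K_1$, we have $u\in[\sigma^2,1]$ and $k=(\tau+t)^2/u^2$. With $T_{m-1}$ the Chebyshev polynomial, let

$$
P(u)=T_{m-1}\Big(\frac{1+\sigma^2-2u}{1-\sigma^2}\Big)\Big/\,T_{m-1}\Big(\frac{1+\sigma^2}{1-\sigma^2}\Big).
$$

Since $(1+\sigma^2)/(1-\sigma^2)=\cosh2\omega$, we have $|P|\le2e^{-2(m-1)\omega}$ on $[\sigma^2,1]$, and $|P'(0)|\le m/\sigma$.

The polynomial $B(u)=(1-P'(0)u)P(u)$ equals $1+O(u^2)$ at $0$. Thus $p=(\tau+t)^2(1-B(u))/u^2$ is a polynomial of total degree at most $2m-2$, and

$$
\|k-p\|_{K_1}=\|kB\|_{K_1}\le Cm\,e^{-2m\omega}.
$$

If the data vanish, then $E_pWf=0$ and $f=-EWf/(2\pi)$ on $B_r$. Now apply (7).

*(ii)* Take $b=0$. Choose $a_1>a$ and $0<\varrho<r$ such that $a_1^2+\varrho^2<1$ and $\omega_1:=\omega(a_1,\varrho)<\omega''$.

*Step 1: angular harmonics of $C_n'$.* By Lemma A.2, $C_n'$ is even and has nonnegative Taylor coefficients, with convergence for $|t|<a_1$. Expand

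$$
C_n'(\varrho\cos\theta)=\sum_{\ell\text{ even}}c_\ell e^{i\ell\theta}.
$$

The Fourier coefficients of $\cos^{2j}\theta$ are binomial coefficients times $4^{-j}$. Hence the $c_\ell$ are nonnegative and nonincreasing in $|\ell|$.

For real $w$ with $\varrho\cosh w<a_1$, Lemma A.2 gives

$$
Z_n(w):=\sum_\ell c_\ell e^{\ell w}=C_n'(\varrho\cosh w)=e^{n(\Xi(w)+o(1))},\qquad\Xi(w)=-G_0(\varrho\cosh w).
$$

By (10), $(1-a_1^2)\cosh^2\Xi+\varrho^2\cosh^2w=1$. Since $\cosh^2\omega_1=(1-a_1^2+\varrho^2)^{-1}$, the point $\omega_1$ lies in the allowed range, and

$$
\Xi(\omega_1)=-\omega_1,\qquad\lambda:=\Xi'(\omega_1)=\frac{\varrho^2}{1-a_1^2}\in(0,1).
$$

Fix $0<\varepsilon<\lambda$. For $\zeta>0$, the terms of $Z_n(\omega_1)$ with $|\ell-\lambda n|>\varepsilon n$ sum to at most

$$
e^{-\zeta(\lambda+\varepsilon)n}Z_n(\omega_1+\zeta)+e^{\zeta(\lambda-\varepsilon)n}Z_n(\omega_1-\zeta).
$$

For small fixed $\zeta$, this is exponentially smaller than $Z_n(\omega_1)$. So some $\ell_0$ with $|\ell_0-\lambda n|\le\varepsilon n$ satisfies $c_{\ell_0}e^{\ell_0\omega_1}\ge e^{-n(\omega_1+o(1))}$. By monotonicity,

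$$
c_\ell\ge e^{-n((1+\lambda+\varepsilon)\omega_1+o(1))}\qquad\text{for all even }\ell\text{ with }0\le\ell\le(\lambda-\varepsilon)n. \tag{17}
$$

*Step 2: the choice of $Q$.* Let $n$ be the least even integer with $(1+\lambda-\varepsilon)n\ge2m$. Since $\lambda<1$, we have $n\ge m$. By (8), and since $q$ is real, there is $j\in[0,m]$ with $|\hat q(j)|\ge1/(m+1)$. Put

$$
d=\min(j,n-m),\qquad Q(\theta)=e^{-id\theta}q(\theta),\qquad\ell=j-d .
$$

As $d\equiv m\pmod2$, the polynomial $Q$ is $\pi$-periodic. It has degree at most $n$ and vanishes on $\Theta$. Moreover, $|\hat Q(\ell)|\ge1/(m+1)$, and $\ell$ is even with

$$
0\le\ell\le\max(0,2m-n)\le(\lambda-\varepsilon)n .
$$

*Step 3: the size of the object.* By (3) and (16), on $B_r$,

$$
f_0(x)=-\frac1{2\pi}\int Q(\theta)\,(C_n'*\phi)(x\cdot e_\theta)\,d\theta .
$$

Since $\phi$ is an even probability density, the Taylor coefficients of $C_n'*\phi$ dominate those of $C_n'$. On each circle $|x|=\varrho'\in[\varrho,r)$, the $\ell$th angular Fourier coefficient of $f_0$ is therefore $-\hat Q(\ell)/(2\pi)$ times a real number that is at least $c_\ell$.

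Test against $\varphi_0(|x|)e^{-i\ell\arg x}$, where $\varphi_0\ge0$ is a fixed bump in $(\varrho,r)$. This function has $H^{1/2}$ norm $O(m)$, so $|f_0|_r\ge c_\ell/(Cm^2)$. By (15) and (17), $f=f_1/(Cn)$ has zero data, $\|f\|_{C^s}\le1$, and

$$
|f|_r\ge\exp\Big(-2m\,\omega_1\,\frac{1+\lambda+\varepsilon}{1+\lambda-\varepsilon}-o(m)\Big),
$$

uniformly in $\Theta$. Choosing $\varepsilon$ small proves (ii). A real example is obtained by taking the real or the imaginary part. □

### A.7. Proof of Theorem 3.4

*(i)* Since $D>1$, all terms are continuous on $L^2(B_1)$, so we may assume $f\in C_c^\infty(B_1)$. Write $g=Wf=\sum_jg_j(\tau)e^{ij\theta}$. Then $\|g_j\|_1\le\|g\|_1$, and $g_j$ is orthogonal to polynomials of degree less than $|j|$.

Take $p$ from Proposition 2, with $\kappa'=\kappa/2$ and degree less than $d$, where $d\le m$ is chosen below. For $x\in B_r$, expand

$$
p(x\cdot e_\theta,\tau)=\sum_{|\ell|<d}P_\ell(\tau)e^{i\ell\theta}.
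$$

Each $P_\ell$ has degree less than $d$ and is bounded by $C$ on $[-1,1]$.

Put $\vartheta(\tau)=\arccos(\tau/D)$. Average $pg$ over the $m$ curves $\theta=2\pi j/m+\vartheta(\tau)$ and integrate in $\tau$. The result is at most $C\|g\|_{\rm fan}$ in modulus. It differs from $\iint pg\,d\tau\,d\theta$ by

$$
\sum_{l\ne0}\ \sum_{|\ell|<d}\ \int_{-1}^1P_\ell(\tau)\,e^{ilm\vartheta(\tau)}\,g_{lm-\ell}(\tau)\,d\tau. \tag{18}
$$

Fix $w>0$ with $\cosh w<D$. The function $\vartheta$ is holomorphic near the closed ellipse $\{L_1\le w\}$, and $|\operatorname{Im}\vartheta|=L_D$. Since $L_D<L_1$ off $[-1,1]$, there is $\gamma\in(0,w]$ with $L_D\le w-\gamma$ on the boundary of this ellipse. On that boundary, Bernstein's inequality gives $|P_\ell|\le Ce^{dw}$.

Truncating the Chebyshev series shows that $P_\ell e^{ilm\vartheta}$ is within

$$
C\exp\big(dw+|l|m(w-\gamma)-(|l|m-d)w\big)=Ce^{2dw-|l|m\gamma}
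$$

of a polynomial of degree less than $|lm-\ell|$, uniformly on $[-1,1]$. With $d=\lceil\gamma m/(4w)\rceil$, the sum (18) is therefore at most $Cm\,e^{-\gamma m/2}\|g\|_1$. Arguing as in (7), we obtain

$$
\sup_{B_r}|Eg|\le C\|g\|_{\rm fan}+C\big(me^{-\gamma m/2}+e^{-d\kappa/2}\big)\|g\|_1 .
$$

Now (3) and (4) give (i).

*(ii)* Use Appendix A.4 with $b=0$ and $n=2m$. Let $v_j$ be the sources multiplied by $1+h$, and put

$$
Q(\theta,\tau)=\prod_{j=1}^m\Big(\frac{\tau-v_j\cdot e_\theta}{2|v_j|}\Big)^2 .
$$

The coefficient of $\tau^i$ in $Q$ is homogeneous of degree $2m-i$ in $e_\theta$. It contributes to the $j$th moment of $Q\Gamma_n$ only if $i+j$ is even and at least $2m$. Hence $Q\Gamma_n=Wf_0$ for a smooth $f_0$ supported in $\overline{B_{1+h}}$. Its dilate $f_1$ has zero truncated data and zero complete views. By (3), $\|f_1\|_{C^s}\le Cm^{s+3}$.

Let $\bar Q(\tau)=\int Q\,d\theta$. For $|t|\le|v|$, we have $\int\log|t-v\cdot e_\theta|\,d\theta=\log(|v|/2)$. Jensen's inequality thus gives $\bar Q\ge16^{-m}$ on $[-r,r]$.

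The quotient $(\bar Q(\tau)-\bar Q(t))/(\tau-t)$ has degree less than $n$ in $\tau$. Therefore

$$
\int\frac{\bar Q(\tau)\Gamma_n(\tau)}{\tau-t}\,d\tau=\bar Q(t)\,(C_n*\phi)(t)\qquad(|t|\le r).
$$

Take $\varphi\in C_c^\infty(B_r)$ with $W\varphi=\phi_1$, where $\phi_1$ is a nonzero even bump in $(-r,r)$ that is nonincreasing in $|t|$. By (3) and integration by parts,

$$
\int f_0\varphi=\frac1{2\pi}\int\phi_1'\,\bar Q\,(C_n*\phi)\,dt .
$$

The function $C_n*\phi$ is odd and is at least $\gamma_nt$ on $[0,r]$. The integrand thus has constant sign, and

$$
|f_0|_r\ge c\,16^{-m}\gamma_n\ge e^{-Cm}.
$$

Normalizing $f_1$ in $C^s$ completes the proof. □
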